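\documentclass[12pt, journal, onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}
\title{A Sharp Product Theorem for BIBD Gradient Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient codes protect distributed learning against stragglers. Sakorikar and Wang proposed building large gradient codes as Kronecker products of small ones, and bounded the worst-case error of a product of two balanced incomplete block designs (BIBDs). We prove an exact product theorem. For $\gamma\ge1$, let $C_\gamma$ be the least constant such that any fraction $p$ of stragglers causes error at most $C_\gamma p^\gamma$ under optimal decoding. Then $C_\gamma$ is multiplicative under the product of a BIBD code with an arbitrary real gradient code. This determines the error exponent of every Kronecker power of a BIBD code. It also gives the exact worst-case error of any product of BIBD codes at straggler counts on every scale. Without a BIBD factor the theorem is false: two codes that tolerate almost half of their workers straggling can have a product that fails with a vanishing fraction of stragglers. The proof rests on a sharp inequality for sparse functions, which extends the edge-isoperimetric inequality for Hamming graphs.
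\end{abstract}

\section{Introduction}
When a gradient sum is computed by many workers, a few slow ones, called \emph{stragglers}, can delay the whole computation. \emph{Gradient coding}~\cite{Tandon} stores each data piece on several workers, so that the sum can be formed from those that respond. Exact recovery needs a redundancy larger than the number of stragglers. Approximate gradient codes~\cite{Raviv,Charles,Glasgow} avoid this cost by accepting a small squared error. We study this error when an adversary who knows the code chooses the stragglers.

Kadhe, Koyluoglu and Ramchandran~\cite{Kadhe} found the worst-case error of codes built from BIBDs in closed form. Since designs are scarce, Sakorikar and Wang~\cite{SW} introduced two further families, Soft BIBD codes and \emph{product gradient codes}. They found the error of a product in which one factor is a fractional repetition code and the other is such a code or a BIBD. For two BIBD factors they obtained upper and lower bounds, whose plots suggest that the product performs about as well as its factors. Later work has pursued other constructions~\cite{Jiang,Munim}, and~\cite{Survey} gives a recent account. We know of no sharper analysis of product codes.

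The difficulty is that the optimal decoder of a product depends on the straggler pattern, and this pattern need not have any product structure. We therefore ask: \emph{To what extent do the worst-case errors of the factors determine the worst-case error of their product?}

Our main result (Theorem~\ref{thm:product}) answers this when one factor is a BIBD code and the other is arbitrary. For every exponent, the best power-law bound on the error of the product is exactly the product of the best bounds for the factors. In particular, if $B$ is a BIBD code with $n$ workers, then for all $0\le j\le m$,
\begin{equation}\label{eq:headline}
\err(B^{\otimes m},n^{m-j})=\err(B,1)^j .
\end{equation}
Thus a subcube is a worst set of $n^{m-j}$ stragglers. We also prove an exact form of the observation in~\cite{SW} that a product performs like its factors (Theorem~\ref{thm:curve}), and we show that there is no product theorem for two arbitrary real codes (Theorem~\ref{thm:fail}).

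Behind~\eqref{eq:headline} is an isoperimetric inequality (Section~\ref{sec:iso}). It contains as a limit the logarithmic edge bound that follows from the theorems of Harper~\cite{Harper} and Lindsey~\cite{Lindsey}. The closest earlier result we know is Samorodnitsky's inequality~\cite{Sam}, which bounds the Dirichlet form of a function on the binary cube in terms of its $\ell_1$-norm and support size. We treat the full inverse of the noise operator, which couples points at all distances with alternating signs. Related bounds for noisy sparse functions, in the $\ell_1$-norm, appear in~\cite{LZ,DST}. As is usual for such inequalities, we use induction on the coordinates.

\section{Problem Formulation}
We write $[n]=\{1,\dots,n\}$, $I$ for the identity matrix, and $J$ and $\bm 1$ for the all-one matrix and vector. The number of nonzero entries of $\bm v$ is $\wt(\bm v)$, and $d(x,y)$ is the Hamming distance.

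\subsection{Gradient Coding}
A gradient code with $k$ data pieces and $n$ workers is a real $k\times n$ matrix $G$. Column $i$ holds the coefficients of the linear combination returned by worker $i$. We always assume that $\bm 1$ lies in the column space of $G$, so that recovery is exact when no worker straggles. For a straggler set $\mathcal S\subseteq[n]$, the normalized error under optimal decoding and its worst case are
\[
e(G,\mathcal S)=\frac1k\min_{\bm v:\,\bm v_{\mathcal S}=\bm 0}\|G\bm v-\bm 1\|^2,
\qquad
\err(G,s)=\max_{|\mathcal S|=s}e(G,\mathcal S).
\]
The function $\err(G,s)$ is nondecreasing, with $\err(G,0)=0$ and $\err(G,n)=1$.

\begin{definition}
For $\gamma\ge1$, the error constant of $G$ is
\[
C_\gamma(G)=\max_{1\le s\le n}\frac{\err(G,s)}{(s/n)^\gamma}.
\]
\end{definition}

\subsection{Existing Constructions and Bounds}
A \emph{BIBD code} is a binary $k\times n$ matrix $B$ whose columns have weight $l$, whose rows have weight $r$, and in which any two columns share $\lambda$ ones. To exclude degenerate cases we require $n\ge4$ and $1\le r<n$. Counting gives $kr=nl$ and $lr=l+(n-1)\lambda$. Define
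\[
\tau(B)=\frac{lr}{l-\lambda},\qquad
\gamma(B)=\log_n\bigl(1+(n-1)\tau(B)\bigr),\qquad
\Phi_t(p)=\frac{p}{p+t(1-p)} .
\]
Both $\tau(B)$ and $\gamma(B)$ are at least $1$. The error formula of~\cite[Theorems 1 and 2]{Kadhe} can be written as
\begin{equation}\label{eq:bibd}
\err(B,s)=\Phi_{\tau(B)}(s/n),\qquad\text{so that}\qquad \err(B,1)=n^{-\gamma(B)} .
\end{equation}

The product of two codes is their Kronecker product, with workers indexed by pairs. For BIBD codes with $\tau_i=\tau(B_i)$, the upper bound of~\cite[Theorem 5]{SW} is
\begin{equation}\label{eq:old}
\err(B_1\otimes B_2,s)\le\Phi_t\Bigl(\frac{s}{n_1n_2}\Bigr),
\qquad \frac1t=\frac1{\tau_1}+\frac1{\tau_2}-\frac1{\tau_1\tau_2}.
\end{equation}
It is proved with a constant decoding vector. The lower bound of~\cite[Theorem 6]{SW} uses sets of non-stragglers that are Cartesian products.

\section{Error of Product Gradient Codes}\label{sec:main}
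In the first two theorems, $B$ is a $k\times n$ BIBD code and $G$ is any $k'\times n'$ gradient code. No assumption is made on the signs, rank or singular values of $G$.

\begin{theorem}\label{thm:product}
For every $\gamma\ge1$,
\[
C_\gamma(B\otimes G)=C_\gamma(B)\,C_\gamma(G),
\qquad\text{and}\qquad C_\gamma(B)=\max\{1,n^{\gamma-\gamma(B)}\}.
\]
\end{theorem}

\begin{theorem}\label{thm:curve}
Let $1\le t\le\tau(B)$, and suppose that $\err(G,s)\le\Phi_t(s/n')$ for all $s$. Then $\err(B\otimes G,s)\le\Phi_t(s/(nn'))$ for all $s$. If $t=\tau(B)$, then equality holds whenever $n'$ divides $s$.
\end{theorem}

Both theorems can be iterated without loss.

\begin{theorem}\label{thm:many}
Let $B_1,\dots,B_m$ be BIBD codes, where $B_i$ has $n_i$ workers and $\gamma_i=\gamma(B_i)$, numbered so that $\gamma_1\le\dots\le\gamma_m$. Let $G=B_1\otimes\dots\otimes B_m$ and $p=s/(n_1\cdots n_m)$.
\begin{enumerate}
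\item For every $j\in[m]$ and every $s$, we have $\err(G,s)\le p^{\gamma_j}\prod_{i<j}n_i^{\gamma_j-\gamma_i}$. Moreover,
\[
\err(G,n_{j+1}\cdots n_m)=\prod_{i\le j}\err(B_i,1).
\]
\item If $B_i$ has the smallest value of $\tau$, then $\err(G,s)\le\Phi_{\tau(B_i)}(p)$, with equality whenever $pn_i$ is an integer.
\end{enumerate}
\end{theorem}

For identical factors, the first part gives~\eqref{eq:headline}. By monotonicity in $s$, it follows that
\begin{equation}\label{eq:law}
\err(B,1)\,(s/n^m)^{\gamma(B)}\le\err(B^{\otimes m},s)\le(s/n^m)^{\gamma(B)}
\qquad\text{for all $m$ and $s$}.
\end{equation}
Hence $\gamma(B)$ is the exact error exponent. The second part replaces the value of $1/t$ in~\eqref{eq:old} by $\max_i1/\tau_i$, which is best possible. This part can also be obtained from the spectral method of~\cite{Raviv} and the tensorization of second singular values~\cite{Wit}.

For example, the Fano plane has $\tau(B)=9/2$ and $\err(B,1)=1/28$. With seven stragglers, its square has error exactly $1/28\approx0.036$, where~\eqref{eq:old} gives about $0.062$. Its cube has error exactly $1/784$.

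The next theorem describes the error between consecutive powers of $n$.

\begin{theorem}\label{thm:between}
Let $B$ be a BIBD code with $n$ workers, $0\le j<m$ and $b\in[n]$. Then
\begin{equation}\label{eq:between}
\err(B^{\otimes m},b\,n^{m-j-1})\ge\err(B,1)^j\err(B,b),
\end{equation}
with equality if $b\in\{1,n\}$ or $j\in\{0,m-1\}$. For fixed $j$ and $\varepsilon>0$, the ratio of the two sides tends to $1$ as $n\to\infty$, uniformly over $B$, $m$ and $b\le(1-\varepsilon)n$.
\end{theorem}

Finally, some hypothesis on one of the factors is necessary.

\begin{theorem}\label{thm:fail}
For every odd $n\ge3$ and every $\varepsilon>0$, there are real $n\times n$ gradient codes $G_1,G_2$ with
\[
\err\Bigl(G_i,\frac{n-1}2\Bigr)\le\varepsilon\quad(i=1,2),
\qquad \err(G_1\otimes G_2,n)\ge1-\varepsilon .
\]
\end{theorem}

For small $\varepsilon$ these codes have $C_\gamma(G_i)\le2^\gamma$, while $C_\gamma(G_1\otimes G_2)\ge(1-\varepsilon)n^\gamma$.

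\subsection{Error of Products with One BIBD Factor}
We need three lemmas. The first is least squares duality. The second splits a dual vector of $B\otimes G$ into $n$ dual vectors of $G$. Both are proved in Appendix~\ref{app:dual}.

\begin{lemma}\label{lem:dual}
For a $k\times n$ code $G$, the error $e(G,\mathcal S)$ is the least $c\ge0$ such that $(\bm1^T\bm y)^2\le ck\|\bm y\|^2$ whenever $\supp(G^T\bm y)\subseteq\mathcal S$. Moreover,
\begin{equation}\label{eq:box}
e(G_1\otimes G_2,\mathcal S_1\times\mathcal S_2)\ge e(G_1,\mathcal S_1)\,e(G_2,\mathcal S_2).
\end{equation}
\end{lemma}

For vectors $\bm h_1,\dots,\bm h_n$ in an inner product space, write
\[
\bar{\bm h}=\frac1n\sum_i\bm h_i,\qquad
V=\frac1n\sum_i\|\bm h_i-\bar{\bm h}\|^2,\qquad
Q_a(\bm h)=\sum_i\|\bm h_i\|^2-a\sum_{i\ne j}\langle\bm h_i,\bm h_j\rangle ,
\]
where the last sum is over ordered pairs. Expanding shows that for $t\ge1$,
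\begin{equation}\label{eq:forms}
\|\bar{\bm h}\|^2+tV=\frac{1+(n-1)t}{n^2}\,Q_{a(t)}(\bm h),
\qquad a(t)=\frac{t-1}{1+(n-1)t}.
\end{equation}

\begin{lemma}\label{lem:slice}
View $\bm y\in\mathbb R^{kk'}$ as a $k\times k'$ matrix $Y$, and let $\bm h_1,\dots,\bm h_n\in\mathbb R^{k'}$ be the rows of $(\sqrt k/l)B^TY$. Then
\[
\wt\bigl((B\otimes G)^T\bm y\bigr)=\sum_i\wt(G^T\bm h_i),\qquad
\bm1^T\bm y=\sqrt k\,\bm1^T\bar{\bm h},\qquad
\|\bm y\|^2\ge\|\bar{\bm h}\|^2+\tau(B)V .
\]
\end{lemma}

The third lemma is the main step. It uses the following abstraction of the second factor.

\begin{definition}
A $\gamma$-space is a real inner product space $\mathcal H$ with a seminorm $\phi$ and a function $w:\mathcal H\to[0,\infty)$ such that, for all vectors $\bm h,\bm h'$ and scalars $c,c'$,
\[
w(c\bm h+c'\bm h')\le w(\bm h)+w(\bm h'),\qquad
\phi(\bm h)^2\le w(\bm h)^\gamma\|\bm h\|^2 .
\]
\end{definition}

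\begin{lemma}\label{lem:key}
Let $\gamma\ge1$ and $n\ge2$, with $n\ne3$ if $\gamma>2$. Let $0\le a\le a_n:=(1-n^{1-\gamma})/(n-1)$. Then any vectors $\bm h_1,\dots,\bm h_n$ in a $\gamma$-space satisfy
\begin{equation}\label{eq:key}
\Bigl(\sum_i\phi(\bm h_i)\Bigr)^2\le\Bigl(\sum_iw(\bm h_i)\Bigr)^\gamma Q_a(\bm h).
\end{equation}
\end{lemma}

The proof is given in Section~\ref{sec:iso} and Appendix~\ref{app:large}.

\begin{IEEEproof}[\bf Proof of Theorem~\ref{thm:product}]
By Lemma~\ref{lem:dual}, $\mathbb R^{k'}$ is a $\gamma$-space with
\[
\phi(\bm h)=\frac{|\bm1^T\bm h|}{\sqrt{k'C_\gamma(G)}},\qquad
w(\bm h)=\frac{\wt(G^T\bm h)}{n'} .
\]
Let $t=\min\{\tau(B),(n^\gamma-1)/(n-1)\}$. Then $0\le a(t)\le a_n$ and $1+(n-1)t=n^{\min\{\gamma,\gamma(B)\}}$. Take any $\bm y$, and put $p=\wt((B\otimes G)^T\bm y)/(nn')$. The vectors of Lemma~\ref{lem:slice} satisfy $\sum_iw(\bm h_i)=np$, and so
\begin{align*}
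\frac{(\bm1^T\bm y)^2}{kk'}=C_\gamma(G)\,\phi(\bar{\bm h})^2
&\stackrel{(a)}{\le}C_\gamma(G)\,\frac{(np)^\gamma}{n^2}\,Q_{a(t)}(\bm h)\\
&\stackrel{(b)}{\le}C_\gamma(G)\max\{1,n^{\gamma-\gamma(B)}\}\,p^\gamma\|\bm y\|^2 .
\end{align*}
Here $(a)$ uses the triangle inequality and Lemma~\ref{lem:key}, and $(b)$ uses~\eqref{eq:forms} and Lemma~\ref{lem:slice}. Therefore
\[
C_\gamma(B\otimes G)\le\max\{1,n^{\gamma-\gamma(B)}\}\,C_\gamma(G)
\le C_\gamma(B)\,C_\gamma(G)\le C_\gamma(B\otimes G).
\]
The three inequalities follow, in order, from Lemma~\ref{lem:dual}, from~\eqref{eq:bibd} at $s=1$ and $s=n$, and from~\eqref{eq:box}. All three are thus equalities.
\end{IEEEproof}

\begin{IEEEproof}[\bf Proof of Theorem~\ref{thm:curve}]
In the notation of Lemma~\ref{lem:slice}, let $x_i=\bm1^T\bm h_i/\sqrt{k'}$ and $p_i=\wt(G^T\bm h_i)/n'$, with averages $\bar x$ and $\bar p$. If $p_i=0$ then $x_i=0$, and we read $x_i^2/p_i$ as $0$. We may assume that $\bar p>0$. The hypothesis and Lemma~\ref{lem:dual} give $\|\bm h_i\|^2\ge tx_i^2/p_i-(t-1)x_i^2$. The Cauchy--Schwarz inequality gives $V\ge\frac1n\sum_ix_i^2-\bar x^2$. Hence
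\[
\|\bm y\|^2\ge\frac1n\sum_i\|\bm h_i\|^2+(t-1)V
\ge\frac tn\sum_i\frac{x_i^2}{p_i}-(t-1)\bar x^2
\ge\Bigl(\frac t{\bar p}-(t-1)\Bigr)\bar x^2=\frac{\bar x^2}{\Phi_t(\bar p)} .
\]
Since $\bar x^2=(\bm1^T\bm y)^2/(kk')$ and $\Phi_t$ is increasing, Lemma~\ref{lem:dual} yields the upper bound. The equality case follows from~\eqref{eq:box} with $\mathcal S_2=[n']$.
\end{IEEEproof}

\begin{remark}
Lemma~\ref{lem:slice} holds for any binary matrix with constant column weight $l$, constant row weight $r$ and second singular value $\sigma_2>0$, with $\tau=lr/\sigma_2^2$. The upper bounds above therefore extend to all such factors with $n\ge4$, including expander codes.
\end{remark}

\subsection{Error of Products of BIBDs}
\begin{IEEEproof}[\bf Proof of Theorem~\ref{thm:many}]
Iterating Theorem~\ref{thm:product} gives $C_{\gamma_j}(G)=\prod_{i<j}n_i^{\gamma_j-\gamma_i}$, which is the first bound. At $p=1/(n_1\cdots n_j)$ this bound equals $\prod_{i\le j}n_i^{-\gamma_i}$. By~\eqref{eq:bibd} and~\eqref{eq:box}, it is attained when the stragglers are the workers with one given value of the first $j$ coordinates. For the second part, start from the $1\times1$ code $[1]$ and iterate Theorem~\ref{thm:curve} with $t=\tau(B_i)$. Equality again follows from~\eqref{eq:box}.
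\end{IEEEproof}

\begin{IEEEproof}[\bf Proof of Theorem~\ref{thm:between}]
The lower bound follows from~\eqref{eq:box}. Theorem~\ref{thm:many} gives equality for $b\in\{1,n\}$ and for $j=0$.

For the remaining claims, write $\tau=\tau(B)$, $\Lambda=1+(n-1)\tau$ and $a=a(\tau)$. Regard $f=(\sqrt k/l)^m(B^{\otimes m})^T\bm y$ as a function on $[n]^m$. Expectations and norms of functions refer to the uniform probability measure. Let $f_d$ be the degree $d$ part of $f$ in the Efron--Stein decomposition. The computation in Lemma~\ref{lem:slice}, applied to all $m$ factors, gives $(\bm1^T\bm y)^2/k^m=(\mathbb Ef)^2$ and
\begin{equation}\label{eq:levels}
\|\bm y\|^2\ge\sum_d\tau^d\|f_d\|_2^2
=\frac{\Lambda^m}{n^{2m}}\sum_{x,x'}(-a)^{d(x,x')}f(x)f(x').
\end{equation}
Suppose that $f\ne0$ is supported on at most $b\,n^{m-j-1}$ points.

If $j=m-1$, bound every off-diagonal coefficient in~\eqref{eq:levels} by $a$ in absolute value. The double sum is at least
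\[
(1+a)\sum_xf(x)^2-a\Bigl(\sum_x|f(x)|\Bigr)^2
\ge\Bigl(\frac{1+a}b-a\Bigr)\Bigl(\sum_x|f(x)|\Bigr)^2 .
\]
Since $\Lambda((1+a)/b-a)=1/\Phi_\tau(b/n)$, Lemma~\ref{lem:dual} gives equality in~\eqref{eq:between}.

For the asymptotic claim we use the sharp hypercontractive inequality of~\cite{Wolff}; see also~\cite[Chapter 10]{OD}. It states that for $n\ge3$, $q>2$ and $1/q+1/q'=1$,
\[
\sum_d\rho^{2d}\|f_d\|_2^2\le\|f\|_{q'}^2,\qquad
\rho^2=\frac{\sinh(\ln(n-1)/q)}{\sinh(\ln(n-1)/q')} .
\]
Choose $q$ so that $\theta:=2/q=1/\sqrt{\ln n}$. Then
\[
\rho^{-2}\le\frac{n^{1-\theta}}{1-(n-1)^{-\theta}}=(1+o(1))\,n^{1-\theta}.
\]
Put $\alpha=b/n$, $p=\alpha n^{-j}$ and $\omega_i=\sum_{d\le i}\|f_d\|_2^2/\|f\|_2^2$. H\"older's inequality gives $\|f\|_{q'}^2\le p^{1-\theta}\|f\|_2^2$, so $\omega_i\le\rho^{-2i}p^{1-\theta}$. Thus $\omega_j\le\alpha+o(1)$ and $\omega_{j-1}=o(1)$, uniformly in $\alpha$. As $\alpha\le1-\varepsilon$ and $\|f\|_2^2\ge(\mathbb Ef)^2/p$, we obtain
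\[
\|\bm y\|^2\ge\tau^j\bigl(1-\omega_{j-1}+(\tau-1)(1-\omega_j)\bigr)\|f\|_2^2
\ge(1-o(1))\frac{(\tau n)^j}{\Phi_\tau(\alpha)}(\mathbb Ef)^2 .
\]
Since $\tau n\ge\Lambda=1/\err(B,1)$, Lemma~\ref{lem:dual} completes the proof.
\end{IEEEproof}

\begin{remark}
Constant decoding vectors cannot give~\eqref{eq:headline}. Let the stragglers form a subcube of measure $p=n^{-j}$, and put $A=p^2(1+(n-1)/\tau)^j$. The best constant vector has error $(A-p^2)/(1-2p+A)$. For $\tau>1$ this exceeds $\Lambda^{-j}$ by a factor exponential in $j$, because $(1+(n-1)/\tau)\Lambda>n^2$.
\end{remark}

\begin{remark}\label{rem:lex}
Lexicographic straggler sets are not the worst for every $s$. Let $\lambda>0$ and $m=n^t$, and suppose that only $m$ workers survive. If they form a subcube, the error is $1-(l/k)^{m-t}$. If they are pairwise at distance two, then by~\cite[Lemma 5]{SW} the error is at least $1-(l/k)^m(l/\lambda)^2$. The second value is larger once $t$ is large.
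\end{remark}

\subsection{Error of Products without a BIBD Factor}
\begin{IEEEproof}[\bf Proof of Theorem~\ref{thm:fail}]
Let $s=(n-1)/2$. Split $\bm1^\perp$ into orthogonal subspaces $W_1,W_2$ of dimension $s$, each of which projects onto every set of $s$ coordinates. A uniformly random splitting has this property almost surely. With $\Pi_i$ the orthogonal projection onto $W_i$ and $\eta>0$, let
\[
G_1=J/n+\eta\,\Pi_1+\eta^{-2}\Pi_2,\qquad
G_2=J/n+\eta^{-2}\Pi_1+\eta\,\Pi_2 .
\]
For $|\mathcal S|=s$, choose $\bm u\in W_i$ equal to $1$ on $\mathcal S$. Then $\bm1-\bm u$ vanishes on $\mathcal S$, and $G_i(\bm1-\bm u)=\bm1-\eta\bm u$. As $\bm u$ does not depend on $\eta$, we have $\err(G_i,s)\to0$ as $\eta\to0$.

Now let $Y=G_1^{-1}G_2^{-1}=J/n+\eta(I-J/n)$. Then $G_1^TYG_2=I$ is supported on the $n$ diagonal workers. The entries of $Y$ sum to $n$, and their squares sum to $1+(n-1)\eta^2$. Lemma~\ref{lem:dual} gives $\err(G_1\otimes G_2,n)\ge1/(1+(n-1)\eta^2)$, which tends to $1$.
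\end{IEEEproof}

\section{An Isoperimetric Inequality}\label{sec:iso}
Lemma~\ref{lem:key} says that $\mathcal H^n$, with squared norm $Q_a$, seminorm $\sum_i\phi(\bm h_i)$ and weight $\sum_iw(\bm h_i)$, is again a $\gamma$-space. Here $Q_a$ is positive definite because $0\le a<1/(n-1)$. Starting from $\mathcal H=\mathbb R$ with $\phi(h)=|h|$ and $w(h)=\wt(h)$, and iterating $m$ times, we obtain the following.

\begin{theorem}\label{thm:iso}
Let $n\ge2$, $0\le a<1/(n-1)$ and $\gamma=1-\log_n(1-(n-1)a)$, with $n\ne3$ if $\gamma>2$. If $f:[n]^m\to\mathbb R$ has $s\ge1$ nonzero values, then
\[
\sum_{x,y}(-a)^{d(x,y)}f(x)f(y)\ge s^{-\gamma}\Bigl(\sum_x|f(x)|\Bigr)^2 .
\]
\end{theorem}

The indicator of a subcube gives equality, since both sides are then $s^{2-\gamma}$. Differentiating at $a=0$ for an indicator function recovers the bound $\frac{n-1}2s\log_ns$ on the number of edges spanned by $s$ vertices of the Hamming graph. For $n=2$, multiplying $f$ by the parity function replaces $-a$ by $a$. The theorem then gives a sharp limit on how much noise can shrink a sparse function in $L^2$.

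The idea of the proof is that a difference of two sparse vectors is still sparse. This keeps the vectors $\bm h_i$ apart, and lets us compare them with vectors in a plane.

\begin{IEEEproof}[\bf Proof of Lemma~\ref{lem:key}]
Put $\beta=\gamma-1$. For $a=0$, inequality~\eqref{eq:key} follows from the Cauchy--Schwarz inequality and $\sum_iw(\bm h_i)^\gamma\le(\sum_iw(\bm h_i))^\gamma$. Since~\eqref{eq:key} is affine in $a$, we may assume that $\beta>0$ and $a=a_n$.

It suffices to prove~\eqref{eq:key} with the $w(\bm h_i)$ replaced by arbitrary numbers $p_i>w(\bm h_i)$. After rescaling $w$ and $\phi$, we may assume that $\sum_ip_i=1$. Let $x_i=\phi(\bm h_i)$ and $X=\sum_ix_i$. We must show that $X^2\le Q_a(\bm h)$. The definition of a $\gamma$-space and the reverse triangle inequality give, for $i\ne j$ and $c>0$,
\begin{align}
x_i^2&\le p_i^\gamma\|\bm h_i\|^2,\label{eq:H1}\\
(x_i-cx_j)^2&\le(p_i+p_j)^\gamma\|\bm h_i-c\bm h_j\|^2 .\label{eq:H2}
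\end{align}

\emph{Reduction to the plane.} Let $\xi_i=(\|\bm h_i\|^2-x_i^2)^{1/2}$. Since $p_i+p_j\le1$, inequality~\eqref{eq:H2} implies that $2c(\langle\bm h_i,\bm h_j\rangle-x_ix_j)\le\xi_i^2+c^2\xi_j^2$ for all $c>0$. Hence
\[
\langle\bm h_i,\bm h_j\rangle\le x_ix_j+\xi_i\xi_j .
\]
Substituting this into $Q_a$ and writing $\kappa=a/(1+a)$, we see that it is enough to prove
\begin{equation}\label{eq:plane}
\sum_{i\ne j}x_ix_j+\kappa\Bigl(\sum_i\xi_i\Bigr)^2\le\sum_i\xi_i^2 .
\end{equation}

\emph{The case $\beta\le1$.} Let $\epsilon_i=p_i^\gamma\in(0,1)$ and $z_i=\xi_i/\sqrt{1-\epsilon_i}$. By~\eqref{eq:H1}, $x_i\le\sqrt{\epsilon_i}\,z_i$. Thus~\eqref{eq:plane} follows from
\begin{equation}\label{eq:ranktwo}
\Bigl(\sum_i\sqrt{\epsilon_i}\,z_i\Bigr)^2+\kappa\Bigl(\sum_i\sqrt{1-\epsilon_i}\,z_i\Bigr)^2\le\sum_iz_i^2 .
\end{equation}
Put $E=\sum_i\epsilon_i<1$ and $W=\sum_i\sqrt{\epsilon_i(1-\epsilon_i)}$. The form on the left of~\eqref{eq:ranktwo} has the same nonzero eigenvalues as
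\[
\Gamma=\begin{bmatrix}E&\sqrt\kappa\,W\\ \sqrt\kappa\,W&\kappa(n-E)\end{bmatrix}.
\]
Since $E<1$, the matrix $I-\Gamma$ is positive semidefinite if its determinant is nonnegative. Using $1/\kappa-n=(n-1)/(n^\beta-1)$, this condition is
\begin{equation}\label{eq:det}
W^2\le(1-E)\Bigl(E+\frac{n-1}{n^\beta-1}\Bigr).
\end{equation}
By the Cauchy--Schwarz inequality,
\[
W^2\le\sum_i(p_i-\epsilon_i)\cdot\sum_i\frac{\epsilon_i(1-\epsilon_i)}{p_i-\epsilon_i}
=(1-E)\Bigl(E+\sum_ig(p_i)\Bigr),
\]
where
\[
g(p)=\frac{p^\beta(1-p)}{1-p^\beta}
=p-1+\frac1\beta\int_0^1\bigl(1-t+tp^\beta\bigr)^{(1-\beta)/\beta}\,dt .
\]
For $0<\beta\le1$, the power mean $(1-t+tp^\beta)^{1/\beta}$ is concave in $p$, and so is its $(1-\beta)$th power. Hence $g$ is concave, and
\[
\sum_ig(p_i)\le n\,g(1/n)=\frac{n-1}{n^\beta-1}.
\]
This proves~\eqref{eq:det}. The case $\beta>1$ is treated in Appendix~\ref{app:large}.
\end{IEEEproof}

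A BIBD code has $\gamma(B)\le2$ exactly when $r\le(n+1)/2$. Theorem~\ref{thm:many} therefore needs Appendix~\ref{app:large} only for denser designs.

\section{Conclusion}
Multiplying any gradient code by a BIBD code multiplies each of its error constants by an explicit factor, while no such rule holds for arbitrary pairs of real codes. This gives the exact error exponent of Kronecker powers of BIBD codes, and exact worst-case errors for arbitrary products of BIBD codes at the straggler counts in Theorem~\ref{thm:many}. We have not found the exact error for every $s$, and Remark~\ref{rem:lex} shows that the natural guess is false. It remains open whether equality always holds in~\eqref{eq:between}. The codes in Theorem~\ref{thm:fail} are dense and have large signed entries, so it is also open whether $C_\gamma$ is multiplicative for all binary codes with constant row and column weights.

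\appendices
\section{Proofs of Lemmas~\ref{lem:dual} and~\ref{lem:slice}}\label{app:dual}
The vectors $\bm y$ with $\supp(G^T\bm y)\subseteq\mathcal S$ form the orthogonal complement of the span of the non-straggling columns. The number $k\,e(G,\mathcal S)$ is the squared length of the projection of $\bm1$ onto this complement. This gives the first claim of Lemma~\ref{lem:dual}. If $\bm y_1,\bm y_2$ are these projections for the two factors, then $(G_1\otimes G_2)^T(\bm y_1\otimes\bm y_2)$ is supported in $\mathcal S_1\times\mathcal S_2$, which gives~\eqref{eq:box}.

For Lemma~\ref{lem:slice}, the vector $(B\otimes G)^T\bm y$ lists the entries of $B^TYG$, which gives the first identity. The second follows from $B\bm1=r\bm1$ and $kr=nl$. For the inequality, let
\[
M=lr\bigl(J/n+\tau(B)^{-1}(I-J/n)\bigr).
\]
Then $B^TB\preceq M$, with equality for a BIBD, and hence $BM^{-1}B^T\preceq I$. Therefore
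\[
\|\bm y\|^2\ge\tr\bigl(Y^TBM^{-1}B^TY\bigr)
=\frac{l^2}{k}\cdot\frac{n}{lr}\bigl(\|\bar{\bm h}\|^2+\tau(B)V\bigr)
=\|\bar{\bm h}\|^2+\tau(B)V .
\]

\section{Proof of Lemma~\ref{lem:key} for $\gamma>2$}\label{app:large}
We keep the notation of Section~\ref{sec:iso}, with $\beta>1$. We treat $n=2$ and $n=4$ directly, and $n\ge5$ by induction.

\emph{The case $n=2$.} Here $(1-a)/(1+a)=1/(2^\gamma-1)$. Since $\xi_1^2+\xi_2^2\ge2\xi_1\xi_2$, inequality~\eqref{eq:plane} holds if $\xi_1\xi_2\ge(2^\gamma-1)x_1x_2$. By~\eqref{eq:H1}, $\xi_i^2\ge(p_i^{-\gamma}-1)x_i^2$. With $c=p_2/p_1$, the Cauchy--Schwarz inequality gives
\begin{align*}
(p_1^{-\gamma}-1)(p_2^{-\gamma}-1)
&=\gamma^2\int_0^1(1+ct)^\beta dt\int_0^1(1+t/c)^\beta dt\\
&\ge\gamma^2\Bigl(\int_0^1(1+t)^\beta dt\Bigr)^2=(2^\gamma-1)^2,
\end{align*}
where we used $(1+ct)(1+t/c)\ge(1+t)^2$. This settles $n=2$.

\emph{The case $n=4$.} Label the four vectors by the points of $\{0,1\}^2$. Apply the case $n=2$ first to $\mathcal H$ and then to the resulting $\gamma$-space $\mathcal H^2$. This gives
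\[
X^2\le\sum_{i,j}(-a_2)^{d(i,j)}\langle\bm h_i,\bm h_j\rangle .
\]
Average over all labelings. Each off-diagonal coefficient becomes $(a_2^2-2a_2)/3=(4^{-\beta}-1)/3=-a_4$, as required.

\emph{The case $n\ge5$.} Let $\nu=n-1$, and assume the lemma for $\nu$ vectors. Let $p=p_1$ be the largest $p_i$. We have
\[
Q_{a_n}(\bm h)=n^{-\beta}\Bigl(\sum_i\|\bm h_i\|^2+\frac{n^\beta-1}{n-1}\sum_{i<j}\|\bm h_i-\bm h_j\|^2\Bigr).
\]
The ratio $(n^\beta-1)/(n-1)$ increases with $n$, because $\beta>1$. Thus
\begin{equation}\label{eq:split}
Q_{a_n}(\bm h)\ge n^{-\beta}\|\bm h_1\|^2+a_n\sum_{i>1}\|\bm h_1-\bm h_i\|^2
+(\nu/n)^\beta Q_{a_\nu}(\bm h_2,\dots,\bm h_n).
\end{equation}
Define $u\in[0,1)$ by $np=1+\nu u$, and set
\[
P=np,\qquad H=1-u=\frac{n(1-p)}\nu,\qquad z=1-P^{-\beta},\qquad
R=\frac z{1-n^{-\beta}},\qquad T=\frac1\nu\sum_{i>1}(p+p_i)^\gamma .
\]
Write
\[
X=(1-z)x_1+\frac z\nu\sum_{i>1}(x_1-x_i)+\Bigl(1+\frac z\nu\Bigr)\sum_{i>1}x_i .
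\]
Bound the three parts by~\eqref{eq:H1}, \eqref{eq:H2} and the induction hypothesis, respectively. The Cauchy--Schwarz inequality and~\eqref{eq:split} then give $X^2\le D\,Q_{a_n}(\bm h)$, where
\[
D=p(1-z)+zRT+(1-p)\Bigl(1+\frac z\nu\Bigr)L,\qquad L=H^\beta\Bigl(1+\frac z\nu\Bigr).
\]
It remains to show that $D\le1$. If $u=0$ then $D=1$, so let $u>0$.

We first bound $L$. The function $b\mapsto\ln\bigl(H^b(1+(1-P^{-b})/\nu)\bigr)$ is concave on $[0,\infty)$. It equals $0$ at $b=0$ and $\ln(1-nu^2/P)$ at $b=1$. Hence $L\le(1-nu^2/P)^\beta\le1$. The function $F(t)=1-(1-t)^\beta$ is concave and increasing on $[0,1]$, with $F(0)=0$ and $F(\nu u/P)=z$. Therefore
\[
1-L\ge F(nu^2/P)\ge z\min\{1,nu/\nu\}.
\]
Using $(1+z/\nu)L\le L+z/\nu$ and $p-(1-p)/\nu=u$, we obtain
\[
D\le1-z\bigl(u+H\min\{u,\nu/n\}-RT\bigr).
\]
It thus suffices to prove
\begin{equation}\label{eq:last}
RT\le u+H\min\{u,\nu/n\}.
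\end{equation}
Note that $R\le1$ and that $p^\beta R=\chi(u)$, where $\chi(t)=((1+\nu t)^\beta-1)/(n^\beta-1)$. The function $\chi$ is convex with $\chi(0)=0$ and $\chi(1)=1$, so $\chi(u)\le u$.

Suppose first that $u\ge1/\nu$. The numbers $p_2,\dots,p_n$ lie in $[0,1-p]$ and have mean $(1-p)/\nu$. Convexity gives $T\le(1-1/\nu)p^\gamma+1/\nu$. Hence
\[
RT\le(1-1/\nu)u+1/\nu=u+H/\nu,
\]
which implies~\eqref{eq:last} because $1/\nu\le\min\{u,\nu/n\}$.

Suppose next that $u\le1/\nu$. The numbers $p_2,\dots,p_n$ lie in $[0,p]$ and have mean $H/n=p-u$. Convexity gives $T\le p^\beta(u+2^\gamma H/n)$. It also gives
\[
\chi(u)\le\nu u\,\chi(1/\nu)\le\nu u\,(2/n)^\beta\le2^{-\beta}nu,
\]
where the last step uses $n\ge4$. Hence $RT\le u^2+2Hu=u+Hu$, which is~\eqref{eq:last}. This completes the induction and the proof of Lemma~\ref{lem:key}.

\end{document}
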